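\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\rt}{\tilde r}
\newcommand{\xt}{\tilde x}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Spurious local minima in over-parameterized neural networks:\\ the threshold is one neuron per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common explanation for the success of neural network training is that the loss landscape becomes benign once the number of parameters $p$ exceeds the number of samples $n$. The classical theorems that exclude bad minima ask for much more, a layer of $n$ neurons, and the examples that show this to be necessary use specially built datasets. We determine which count is correct for typical data. Consider a two-layer $\tanh$ network of width $m$ on $n$ Gaussian inputs with Gaussian labels, in a dimension between $\log^5 n$ and a small power of $n$. For every $m\le(1-\varepsilon)n$ we prove that, with high probability, the square loss has at least $n^{p/2}$ local minima with positive definite Hessian, each of which leaves a fraction $1-m/n+o(1)$ of the label variance unexplained. This range contains networks that can fit every label vector and in which $p/n$ is a power of $n$. For $m\ge n$ there is no strict local minimum with positive loss. The transition is therefore sharp, and it is governed by the number of neurons rather than the number of parameters.
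\end{abstract}

\section{Introduction}

Training a model with $p$ parameters on $n$ samples amounts to solving a system of $n$ equations $\F(\theta)=y$ in $p$ unknowns, usually by minimizing
\[
\Ls(\theta)=\tfrac12\|\F(\theta)-y\|^2 .
\]
Liu, Zhu and Belkin~\cite{LZB} described two kinds of landscape for this problem. For $p<n$ one expects isolated local minima, with the loss convex near each of them. For $p>n$ one expects curved manifolds of global minima, and the PL$^*$ inequality $\frac12\|\nabla\Ls\|^2\ge\mu\Ls$ on most of the parameter space. The second expectation rests on counting parameters. A critical point with positive loss must lie in the singular set, where the tangent kernel $D\F\,D\F^T$ is degenerate, and this set should have codimension $p-n+1$.

Their theorems confirm this picture near the initialization of a very wide network. In this paper we ask the global question: how large must a network be before the first kind of landscape disappears?

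We study the basic model of memorization. The inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ and labels $y_1,\dots,y_n\sim\mathcal N(0,1)$ are all independent, and
\begin{equation}\label{eq:net}
\F(\theta)_i=\sum_{k=1}^m a_k\,\sigma(w_k\cdot x_i),\qquad \sigma=\tanh,\qquad \theta=(a_k,w_k)_{k\le m}\in\R^p,\quad p=m(d+1).
\end{equation}
Both layers are trained. Up to a rescaling of the parameters, this is the network of~\cite{LZB} with one hidden layer.

\paragraph{Two candidate thresholds.}
At width about $2n/d$ the network can fit any labels. Slightly above that width, tangent kernels of randomly initialized two-layer networks are known to be well conditioned~\cite{MZ}. If parameter counting is right, bad minima should disappear at about this size. On the other hand, the classical argument that excludes them~\cite{YC,VBB,LDS} needs $m\ge n$. It uses only the $m$ output weights and makes no use of the number of hidden weights, so one might expect it to lose a factor of order $d$ on typical data.

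\paragraph{Bad minima persist until the width reaches the sample size.}
We show that the classical argument does not even lose a constant factor. For every $m\le(1-\varepsilon)n$ the loss has, with high probability, at least $n^{p/2}$ local minima with positive definite Hessian and with
\[
\Ls(\theta)=(1+o(1))\,\frac{n-m}{2}
\]
(Theorem~\ref{thm:main}). This is the loss of linear regression on $m$ fixed features. At these minima the $md$ hidden weights are locally optimal, and yet they contribute almost nothing to the fit.

\paragraph{Consequences for the PL$^*$ picture.}
Between widths $2n/d$ and $(1-\varepsilon)n$ the two kinds of landscape coexist. Exact solutions exist, and so do super-exponentially many isolated, locally strongly convex, spurious minima. All of the latter lie in the singular set, and each attracts an open set of initial points. So the smallness of the singular set cannot by itself explain why gradient descent succeeds. In this range of widths an explanation has to use the initialization or some other restriction on the weights.

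\paragraph{Why the extra parameters do not help.}
Let $r=y-\F(\theta)$ be the residual. Neuron $k$ is locked in place if $w_k$ is a non-degenerate local maximum of
\[
w\mapsto a_k\sum_i r_i\,\sigma(w\cdot x_i).
\]
When $\|w\|$ is large, the local shape of this function depends only on the few samples near the hyperplane $w^\perp$. Slight tilts of a given hyperplane produce $d^d$ almost disjoint sets of such samples. This is enough for some tilt to meet a pattern of residuals that locks the neuron in all $d$ directions (Section~\ref{sec:traps}). The main difficulty is that the residual depends on all the neurons, while every one of them must be locked. We overcome it by proving that moving all neurons to their traps changes the residual very little in each coordinate (Section~\ref{sec:assembly}).

\paragraph{Scope.}
The minima we construct have large, though polynomially bounded, hidden weights. We do not claim that gradient descent reaches them from the standard initialization, and the theorems of~\cite{LZB} are not contradicted. The proof does not cover ReLU or deeper networks.

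\subsection{Related work}

A last hidden layer of width at least $n$ rules out bad valleys and basins for general data~\cite{YC,VBB,LDS}. The closest converse is due to Sharifnassab, Salehkaleybar and Golestani~\cite{SSG}. For shallow ReLU networks with $n\ge m+2d-2$, they construct training sets with poor local minima from which no descent path leads to a solution. Other worst-case constructions appear in~\cite{AHW,VBB,LDS}. In all of these the data are designed together with the minimum. Here the data are random, and the minimum has to be found in them.

Suboptimal local minima that are not strict exist at every width, for piecewise linear activations~\cite{YSJ} and, with suitably chosen labels, for smooth ones~\cite{DLS}. They are compatible with the absence of bad valleys. Spurious minima of the population loss in teacher--student models are studied in~\cite{SS18,HLS}, and the Kac--Rice method has been used to count critical points of the empirical loss of a single neuron~\cite{MBB}. We know of no earlier proof that strict spurious minima exist for random data when $p/n\to\infty$.

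Several results pointed toward parameter counting. Quadratic activations give benign landscapes at small width~\cite{SJL}. For piecewise linear networks with $md\gtrsim n$, differentiable local minima have zero loss under multiplicative noise~\cite{SC}, and most activation regions contain no bad differentiable minimum~\cite{KMTM}. The jamming argument of~\cite{Geiger} excludes bad minima for $p\gg n$, assuming that the residual term of the Hessian has a positive fraction of negative eigenvalues. At our minima that term is positive semi-definite.

Convergence results address a different question. They control the tangent kernel at or near a random initialization, with nearly minimal over-parameterization in~\cite{MZ,BAM}, or along Langevin dynamics at larger width~\cite{TGHSS}.

\section{Notation and standard tools}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudo-inverse and $r_S$ for the restriction of a vector to an index set $S$. The matrix $X$ has rows $x_i$, and $\sigma$ acts entrywise. Two parameter vectors are \emph{equivalent} if they differ by a permutation of the neurons and by sign changes $(a_k,w_k)\mapsto(-a_k,-w_k)$.

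Throughout, $\varepsilon\in(0,1)$ is fixed and
\begin{equation}\label{eq:regime}
\log^5n\le d\le n^{\gamma},\qquad 1\le m\le(1-\varepsilon)n,
\end{equation}
where $\gamma>0$ is a small absolute constant. Limits are taken as $n\to\infty$, uniformly in $d$ and $m$. The positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line.

The symbol $O^*(b)$ denotes a quantity bounded by $b$ times an absolute power of $d$. It absorbs constants and powers of $\log n$. We take $\gamma$ so small that each of the finitely many such powers of $d$ below is $o(n^{1/100})$. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/n$. For example, $e^{-d}$ is negligible.

We use Gaussian concentration, Dudley's bound and the Sudakov--Fernique inequality~\cite{Ver}, together with the following four results.

\paragraph{Relative deviations \cite{BBL}.} For a class of sets of VC dimension $V$ and $n$ i.i.d.\ points, with probability $1-o(1)$ every set $A$ in the class contains at most $2n\P(A)+CV\log n$ of the points.

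\paragraph{Matrix Chernoff bounds \cite{Tropp}.} Let $A$ be a sum of independent positive semi-definite $n\times n$ matrices of norm at most $b$, and put $\mu=\lambda_{\min}(\E A)$. Then $\P(\lambda_{\min}(A)\le\mu/2)\le ne^{-\mu/(8b)}$. Also $\|A\|\le C(\|\E A\|+b\log n)$ with probability at least $1-1/n$.

\paragraph{Restricted invertibility \cite{SpSr}.} Suppose $\sum_{k\le N}v_kv_k^T=I_n$ and $0<\delta<1$. Then there is a set $I$ of $\lfloor\delta^2n\rfloor$ indices such that $\|\sum_{k\in I}\alpha_kv_k\|^2\ge(1-\delta)^2(n/N)\|\alpha\|^2$ for all $\alpha\in\R^I$.

\paragraph{Gaussian H\"older inequality \cite{CDP}.} Let $Y_1,\dots,Y_m$ be centered, jointly Gaussian vectors. Suppose their joint covariance is at most $q$ times its block diagonal part, in the positive semi-definite order. Then $\E\prod_kf_k(Y_k)\le\prod_k(\E f_k(Y_k)^q)^{1/q}$ for all measurable $f_k\ge0$.

\section{Spurious minima exist until the width reaches the sample size}\label{sec:main}

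We begin with the two elementary ends of the range. Part (a) below adapts the memorization constructions of~\cite{Baum,BELM}, and part (b) is the classical argument.

\begin{prop}\label{prop:ends}
Almost surely the following hold.

\noindent (a) If $m\ge2\lceil n/(d-1)\rceil$, then $\F(\theta)=y$ has a solution for every $y\in\R^n$.

\noindent (b) If $m\ge n$, then $\Ls$ has no strict local minimum with positive loss.
\end{prop}

\begin{proof}
(a) Split the samples into $\lceil n/(d-1)\rceil$ groups of size at most $d-1$. For each group choose a vector $u$ orthogonal to its members and to no other sample. Assign to the group two neurons with hidden weight $su$ and output weights $\pm1$. Give any other neuron output weight zero. Then $\F=0$. The derivative in the hidden weight of the first neuron of a pair is $v\mapsto(\sigma'(su\cdot x_i)\,v\cdot x_i)_i$. As $s\to\infty$ it tends to a map onto the vectors supported on the group. So $D\F$ is onto for large $s$, and the image of $\F$ contains a neighborhood of $0$. The image is invariant under scaling, so it is $\R^n$.

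(b) At a local minimum the vectors $\sigma(Xw_k)$ are orthogonal to the residual. If the residual is non-zero and $m\ge n$, they are linearly dependent. The loss is then constant along a line of output weights.
\end{proof}

Our main result says that (b) is asymptotically exact.

\begin{thm}[Width below $n$ $\Rightarrow$ spurious minima]\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following holds for every fixed $\varepsilon\in(0,1)$. Let $d$ and $m$ satisfy Eq.(\ref{eq:regime}). With probability $1-o(1)$ over the data, the square loss of the network in Eq.(\ref{eq:net}) has at least $n^{p/2}$ pairwise inequivalent critical points $\theta$ with
\begin{equation}\label{eq:main}
\nabla^2\Ls(\theta)\succeq n^{-6}I_p,\qquad |2\Ls(\theta)-(n-m)|\le n^{2/3},\qquad \max_k|a_k|\le1,\qquad\max_k\|w_k\|\le n .
\end{equation}
\end{thm}

Recall from~\cite{LZB} that the relaxed condition PL$^*_\eta$ requires the PL$^*$ inequality only where $\Ls\ge\eta$. The next statement is immediate from Theorem~\ref{thm:main} and Proposition~\ref{prop:ends}(a).

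\begin{cor}
Assume in addition that $m\ge2\lceil n/(d-1)\rceil$. Then $\min\Ls=0$, but with probability $1-o(1)$:

\noindent (a) there is a non-empty open set of points from which no continuous path of non-increasing loss reaches the level $(n-m)/3$;

\noindent (b) for every $\mu>0$ and $\eta\le(n-m)/3$, the $\mu$-PL$^*_\eta$ condition fails on $\{\max_k|a_k|\le1,\ \max_k\|w_k\|\le n\}$.
\end{cor}

For example, with $d=\lfloor n^\gamma\rfloor$ and $m=\lfloor n/100\rfloor$ there are of order $n^{\gamma}$ parameters per equation, and the minima of Theorem~\ref{thm:main} explain one percent of the label variance.

\section{Random residuals trap saturated neurons}\label{sec:traps}

We fix three scales:
\[
M=d^{10},\qquad t=d^6,\qquad R=n/M .
\]
Hidden weights will have norm of order $R$, so each neuron is unsaturated on about $M$ samples. We look for each trap within distance $2t$ of a vector chosen before the labels are seen. We call this vector an \emph{anchor}.

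\subsection{Choosing the anchors}

The next lemma lists everything we use about the inputs.

\begin{lemma}[Geometry of the inputs]\label{lem:inputs}
With probability $1-o(1)$, we have $d/2\le\|x_i\|^2\le2d$ for all $i$, and all pairwise cosines are at most $\delta_0=C\sqrt{\log n/d}$ in absolute value. Moreover, for all $w$ with $R/2\le\|w\|\le4R$, all $s\ge1$, all unit vectors $e$ and all $b\notin\R w$,
\begin{align}
\#\{i:|w\cdot x_i|\le s\}&\le CMs,\label{eq:slab}\\
\textstyle\sum_i \exp(-|w\cdot x_i|)\,(1+|e\cdot x_i|^6)&\le CM,\label{eq:moment}\\
\#\{i:|w\cdot x_i|\le1,\ |b\cdot x_i|\le1\}&\le CM/\dist(b,\R w)+Cd\log n .\label{eq:two}
\end{align}
\end{lemma}

Fix such inputs. Draw a pool of $N=\lceil n\log^3n\rceil$ independent vectors $u_k\sim\mathcal N(0,R^2I_d/d)$, and put
\[
S_k=\{i:|u_k\cdot x_i|\le td\},\qquad S_k^0=\{i:|u_k\cdot x_i|\le t\}.
\]

\begin{lemma}[Anchors]\label{lem:anchors}
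With probability $1-o(1)$ there are $m$ members of the pool, relabeled $u_1,\dots,u_m$, and an orthogonal projection $\Pi$ on $\R^n$ with the following properties. Here $\Phi$ is the $n\times m$ matrix with entries $\Phi_{ik}=\sign(u_k\cdot x_i)$.

\noindent (a) $0.9R\le\|u_k\|\le1.1R$ and $|S_k|\le CMtd$. Each sample lies in $O^*(1)$ of the sets $S_k$.

\noindent (b) $\Phi^T\Phi\succeq(n/d)I_m$ and $\Pi\Phi=0$.

\noindent (c) For every $k\le m$, $\ \sum_{i\in S_k^0}\Pi_{ii}\ge cMt\ $ and $\ \sum_{i,j\in S_k,\,i\ne j}\Pi_{ij}^2\le C$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:anchors}. From now on we condition on the inputs and the anchors.

Let $P$ be the orthogonal projection onto the range of $\Phi$, and let $P^\perp=I-P$. Least squares on the features $\Phi$ has coefficients and residual
\[
a^0=\Phi^+y,\qquad r^0=P^\perp y .
\]
It is convenient to make the residual non-degenerate. Let $g\sim\mathcal N(0,I_n)$ be independent of everything else, and put
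\[
\rt=r^0+n^{-1/4}g .
\]
The vector $g$ is used only in the proof. The Gaussian vectors $a^0$ and $\rt$ are independent, and
\begin{equation}\label{eq:cov}
n^{-1/2}I\preceq\operatorname{Cov}(\rt)\preceq2I,\qquad\operatorname{Cov}(a^0)\preceq(d/n)I,\qquad\operatorname{Var}(a^0_k)\ge1/n .
\end{equation}
The last bound holds because row $k$ of $\Phi^+$ has inner product $1$ with column $k$ of $\Phi$.

\subsection{There is a trap near every anchor}

Fix $k$ and a point $w$ with $\|w-u_k\|\le2t$. Let $\hat w=w/\|w\|$, and let the superscript $\perp$ on a vector of $\R^d$ denote its component orthogonal to $w$. We use local coordinates $v\in\R^d$, $\|v\|\le1/4$, around each of the two points $w$ and $2w$:
\[
w_\lambda(v)=\lambda w+v^\perp+(v\cdot\hat w)\,w,\qquad\lambda\in\{1,2\}.
\]
With $z_i=w\cdot x_i$ and $\xt_i=x_i^\perp+z_i\hat w$, we have $w_\lambda(v)\cdot x_i=\lambda z_i+v\cdot\xt_i$.

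For $i\in S_k$ we have $\|\xt_i\|=O^*(1)$. For $i\notin S_k$, the number $w_\lambda(v)\cdot x_i$ has sign $\Phi_{ik}$ and absolute value at least $d$, and $\|\xt_i\|\le n$. Hence
\begin{equation}\label{eq:tail}
\text{for } i\notin S_k,\quad \sigma(w_\lambda(v)\cdot x_i)-\Phi_{ik}\ \text{ and its first two $v$-derivatives are negligible.}
\end{equation}
The interaction of the neuron with a residual $r$ is therefore described by
\[
G_\lambda(v;r)=\sum_{i\in S_k}r_i\,\sigma(\lambda z_i+v\cdot\xt_i).
\]

We do not know in advance which sign the output weight will take. So we ask for a local maximum and a local minimum together, with the maximum above the minimum.

\begin{defi}[Trap]\label{def:trap}
The point $w$ is a \emph{trap} for $r$, of radius $\rho$ and strength $D$, if for one of the two orderings $(\lambda_+,\lambda_-)$ of $\{1,2\}$,
\begin{align}
\pm\nabla^2G_{\lambda_\pm}(v;r)&\preceq-DI\quad\text{for }\|v\|\le\rho,\tag{T1}\\
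\|\nabla G_{\lambda_\pm}(0;r)\|&\le D\rho/8,\tag{T2}\\
G_{\lambda_+}(0;r)-G_{\lambda_-}(0;r)&\ge D.\tag{T3}
\end{align}
\end{defi}

This property depends only on $r_{S_k}$. A trap for $r$ is a trap for $-r$ with the ordering reversed. The effect of a perturbation of $r$ on the three conditions is measured by the seminorm
\[
\|r\|_w=\max\Big\{\sup_{\lambda,\ \|v\|\le1/4}\|\nabla^2G_\lambda(v;r)\|,\ \ \max_\lambda\|\nabla G_\lambda(0;r)\|,\ \ |G_1(0;r)-G_2(0;r)|\Big\}.
\]

The next lemma, proved in Appendix~\ref{app:templates}, supplies many candidate points. Each comes with a pattern of residuals that would make it a trap.

\begin{lemma}[Patterns]\label{lem:templates}
There are constants $\rho\in(0,1/4]$ and $c_1>0$ with the following property. For each $k$ there is a list of $J=d^d$ points $w$ within distance $2t$ of $u_k$, and unit vectors $h_w$ in the range of $\Pi$, such that:

\noindent (a) $|\langle h_w,h_{w'}\rangle|=o(1)$, uniformly over distinct members of the list.

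\noindent (b) For $\|v\|\le\rho$ we have $\nabla^2G_1(v;h_w)\preceq-c_1\sqrt M\,I$ and $\nabla^2G_2(v;h_w)\succeq c_1\sqrt M\,I$. Also
\[
\|\nabla G_\lambda(0;h_w)\|=o(\sqrt M),\qquad G_1(0;h_w)-G_2(0;h_w)\ge c_1\sqrt M .
\]

\noindent (c) If $\zeta$ is a centered Gaussian vector with covariance at most $2I$, then for all $s>0$,
\[
\P\big(\|\zeta\|_w>\sqrt M\,(C\sqrt d+s)\big)\le e^{-cs^2}.
\]
\end{lemma}

A Gaussian field near a very high value looks like its covariance function~\cite{AT}. We use this classical principle in the following form: the largest of the $J$ correlations $\langle h_w,y\rangle$ has size $\sqrt{d\log d}$, while the noise in (c) has size $\sqrt d$. Put
\[
\Lambda=\sqrt{2\log J}=\sqrt{2d\log d},\qquad D=\tfrac14c_1\sqrt M\,\Lambda .
\]
Note that $D\to\infty$.

\begin{prop}[Existence of traps]\label{prop:trap}
For each $k$, with probability at least $1-3e^{-d}$, the list contains a trap for $\rt$ of radius $\rho$ and strength $D$.
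\end{prop}

\begin{proof}
The variables $Z_w=\langle h_w,y\rangle$ are standard Gaussian. Since $P^\perp h_w=h_w$, we can write
\[
\rt=Z_wh_w+\zeta_w,
\]
where $\zeta_w$ is independent of $Z_w$ and has covariance at most $2I$.

Let $\eta=c_1\rho/64$. Since $\sqrt d=o(\Lambda)$, Lemma~\ref{lem:templates}(c) gives a constant $\delta\in(0,1/2)$ such that
\[
\P(\|\zeta_w\|_w>\eta\sqrt M\Lambda)\le J^{-4\delta}.
\]
By independence and a union bound,
\[
\P\big(\exists w:\ Z_w\ge(1-\delta)\Lambda\ \text{ and }\ \|\zeta_w\|_w>\eta\sqrt M\Lambda\big)\le J\cdot J^{-(1-\delta)^2}\cdot J^{-4\delta}\le J^{-2\delta}\le e^{-d}.
\]
By Lemma~\ref{lem:templates}(a) and Sudakov--Fernique comparison with independent variables, $\E\max_wZ_w=(1-o(1))\Lambda$. By Gaussian concentration, $\max_wZ_w\in[(1-\delta)\Lambda,2\Lambda]$ with probability at least $1-2e^{-d}$.

Outside these failure events, the maximizer $w$ satisfies $\Lambda/2\le Z_w\le2\Lambda$ and $\|\zeta_w\|_w\le\eta\sqrt M\Lambda=D\rho/16$. By Lemma~\ref{lem:templates}(b), the vector $Z_wh_w$ satisfies (T1) and (T3) with $2D$ in place of $D$, and its gradients in (T2) are $o(D)$. Since $G_\lambda$ is linear in $r$, the point $w$ is a trap for $\rt$.
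\end{proof}

\section{Trapped neurons form a local minimum of the loss}\label{sec:assembly}

For each $k$ take the first trap for $\rt$ in the list, and put
\[
U_k^\pm=\{w_{\lambda_\pm}(v):\|v\|\le\rho\}.
\]
Let $w_k^\pm\in U_k^\pm$ correspond to the unique maximizer of $\pm G_{\lambda_\pm}(\cdot\,;\rt)$ on $\|v\|\le\rho$. Define an $n\times m$ matrix $E^*$ by
\[
E^*_{ik}=\big(\sigma(w_k^{\pm}\cdot x_i)-\Phi_{ik}\big)\,\mathbf 1\{i\in S_k\},\qquad\text{where }\pm=\sign a_k^0 .
\]
If the list contains no trap, set the column $E^*_k$ to zero. The matrix $E^*$ is our prediction for the change in the features. Its key property is a symmetry:
\begin{equation}\label{eq:even}
E_k^*\ \text{ is an even function of the Gaussian vector }\ Y_k=(\sqrt n\,a_k^0,\ \rt_{S_k}).
\end{equation}
Indeed, replacing $Y_k$ by $-Y_k$ exchanges $w_k^+$ with $w_k^-$ and also reverses the sign of $a_k^0$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
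By Proposition~\ref{prop:trap}, Eq.(\ref{eq:cov}) and Gaussian tail bounds, with probability $1-o(1)$ every list contains a trap and
\begin{equation}\label{eq:event}
\begin{gathered}
\|y\|\le2\sqrt n,\qquad\|g\|_\infty,\ \|\rt\|_\infty,\ \sqrt n\,\|a^0\|_\infty\le d,\qquad\big|\|r^0\|^2-(n-m)\big|\le d\sqrt n,\\
\#\{k:|a_k^0|\le n^{-5/6}\}\le d\,n^{2/3}.
\end{gathered}
\end{equation}
The last bound is Markov's inequality, since $\P(|a^0_k|\le n^{-5/6})\le n^{-1/3}$.

On this event we minimize $\Ls$ over the closed set
\[
\Theta=\prod_{k\le m}\Big(\big([0,\infty)\times U_k^+\big)\cup\big((-\infty,0]\times U_k^-\big)\Big),
\]
and show that the minimizer is an interior point.

\paragraph{Step 1. Estimates in the Euclidean norm.}
Let $\hat\Phi$ be any matrix whose column $k$ lies in the convex hull of $\{\sigma(Xw):w\in U_k^+\cup U_k^-\}$, and let $E=\hat\Phi-\Phi$. By Lemma~\ref{lem:anchors}(a) and Eq.(\ref{eq:tail}), the absolute row and column sums of $E$ are $O^*(1)$. Hence
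\begin{equation}\label{eq:cond}
\|E\|=O^*(1),\qquad\hat\Phi^T\hat\Phi\succeq\frac n{4d}\,I .
\end{equation}
In the same way $\|E^*\|=O^*(1)$. By Eq.(\ref{eq:cond}) the loss is coercive on $\Theta$, so it has a minimizer $\theta=(a_k,w_k)_{k\le m}$. Let $r=y-\F(\theta)$. Comparison with $a=0$ gives $\|r\|\le\|y\|$.

If $a_k\ne0$, then $\langle r,\sigma(Xw_k)\rangle=0$. If $a_k=0$, the loss does not depend on $w_k$, and minimality gives
\begin{equation}\label{eq:zero}
\langle r,\sigma(Xw)\rangle\le0\ \text{ on }U_k^+,\qquad\langle r,\sigma(Xw)\rangle\ge0\ \text{ on }U_k^- .
\end{equation}
In that case some convex combination of these features is orthogonal to $r$. So we can fix a matrix $\hat\Phi=\Phi+E$ as above, with column $\sigma(Xw_k)$ whenever $a_k\neq0$, such that
\[
r=y-\hat\Phi a,\qquad\hat\Phi^Tr=0 .
\]
Applying $P^\perp$ to the first equation and $(\Phi^+)^T$ to the second gives
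\begin{equation}\label{eq:identity}
r-r^0=-P^\perp Ea-(\Phi^+)^TE^Tr .
\end{equation}
Applying $\Phi^+$ to the first equation gives $a^0-a=\Phi^+(r-r^0+Ea)$.

We have $\|\Phi^+\|=O^*(n^{-1/2})$, and $\|a\|=O^*(1)$ by Eq.(\ref{eq:cond}). Therefore
\begin{equation}\label{eq:l2}
\begin{gathered}
\|r-r^0\|=O^*(1),\qquad\|r-\rt\|=O^*(n^{1/4}),\\
\|a-a^0\|=O^*(n^{-1/2}),\qquad\|a\|_\infty=O^*(n^{-1/2}).
\end{gathered}
\end{equation}
These bounds do not yet suffice, because a change of Euclidean size $O^*(1)$ in the residual could destroy a trap.

\paragraph{Step 2. Most neurons are close to their predicted positions.}
Let $B=\{k:a_ka_k^0\le0\}$. If $k\in B$, then either $|a_k^0|\le n^{-5/6}$ or $|a_k-a_k^0|>n^{-5/6}$. By Eq.(\ref{eq:event}) and Eq.(\ref{eq:l2}), $|B|=O^*(n^{2/3})$.

Let $k\notin B$, say with $a_k>0$; the other sign is symmetric. Put
\[
H(v)=\langle r,\sigma(Xw_{\lambda_+}(v))\rangle,\qquad G(v)=G_{\lambda_+}(v;\rt),
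\]
and let $v$ and $v^*$ be the local coordinates of $w_k$ and $w_k^+$. The first order conditions on the ball give $\langle\nabla H(v),v-v^*\rangle\ge0$ and $\langle\nabla G(v^*),v-v^*\rangle\le0$. With (T1),
\[
D\|v-v^*\|^2\le\langle\nabla G(v^*)-\nabla G(v),v-v^*\rangle\le\langle\nabla H(v)-\nabla G(v),v-v^*\rangle .
\]
Hence, up to negligible terms, both $\|v-v^*\|$ and $\|E_k-E_k^*\|$ are $O^*(\|(r-\rt)_{S_k}\|)$.

For $k\in B$ we use the trivial bound $\|E_k-E_k^*\|=O^*(1)$. Summing over $k$,
\[
\|E-E^*\|_F^2=O^*(1+\|r-\rt\|^2+|B|)=O^*(n^{2/3}).
\]
Up to negligible entries, column $k$ of $E-E^*$ is supported on $S_k$. So Lemma~\ref{lem:anchors}(a) and the Cauchy--Schwarz inequality give
\[
\|(E-E^*)a\|=O^*(\|a\|_\infty\, n^{1/3})=O^*(n^{-1/6}),\qquad\|(E-E^*)^T\rt\|=O^*(\|\rt\|_\infty\, n^{1/3})=O^*(n^{1/3}).
\]
Together with Eq.(\ref{eq:l2}), this yields $\|Ea-E^*a^0\|=O^*(n^{-1/6})$ and $\|E^Tr-E^{*T}\rt\|=O^*(n^{1/3})$. Substituting into Eq.(\ref{eq:identity}),
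\begin{equation}\label{eq:explicit}
\|r-r^0+E^*a^0-\xi\|=O^*(n^{-1/6}),\qquad\text{where }\ \xi=PE^*a^0-(\Phi^+)^TE^{*T}\rt .
\end{equation}
The vector $\xi$ no longer involves the unknown minimizer.

\paragraph{Step 3. No coordinate of the residual moves.}
Clearly $\|E^*a^0\|_\infty=O^*(n^{-1/2})$. To bound $\xi$, fix a sample $i$ and let $P_i$ be column $i$ of $P$. Then
\[
\xi_i=\sum_k\xi_{ik},\qquad\xi_{ik}=a_k^0\,\langle P_i,E_k^*\rangle-\Phi^+_{ki}\,\langle\rt,E_k^*\rangle .
\]
These variables are defined for all $(y,g)$, and in this step we use their unconditional law. By Eq.(\ref{eq:even}), $\xi_{ik}$ is an odd function of $Y_k$. So $\xi_{ik}'=\xi_{ik}\mathbf 1\{\|Y_k\|_\infty\le d\}$ has mean zero. It equals $\xi_{ik}$ on the event in Eq.(\ref{eq:event}), and it is bounded by the deterministic number
\[
b_k=O^*\big(n^{-1/2}\|(P_i)_{S_k}\|+|\Phi^+_{ki}|\big).
\]
Since $\|P_i\|\le1$ and $\|\Phi^+\|^2\le d/n$, we have $\sum_kb_k^2=O^*(1/n)$.

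By Eq.(\ref{eq:cov}) and Lemma~\ref{lem:anchors}(a), the joint covariance of $(Y_1,\dots,Y_m)$ has norm $O^*(1)$, and each $Y_k$ has covariance at least $n^{-1/2}I$. So the Gaussian H\"older inequality applies with $q=O^*(\sqrt n)$. Combined with Hoeffding's lemma it gives, for every real $s$,
\[
\E\exp\Big(s\sum_k\xi'_{ik}\Big)\le\prod_k\big(\E\, e^{qs\xi_{ik}'}\big)^{1/q}\le\exp\Big(\frac{qs^2}2\sum_kb_k^2\Big)=\exp\big(s^2\,O^*(n^{-1/2})\big).
\]
A union bound over $i$ shows that $\|\xi\|_\infty=O^*(n^{-1/4})$ with probability $1-o(1)$. By Eq.(\ref{eq:explicit}),
\begin{equation}\label{eq:linf}
\|r-\rt\|_\infty=O^*(n^{-1/6}).
\end{equation}

\paragraph{Step 4. The minimizer is interior.}
Fix $k$ and put $H_\pm(v)=\langle r,\sigma(Xw_{\lambda_\pm}(v))\rangle$. By Eq.(\ref{eq:linf}) and Eq.(\ref{eq:tail}), replacing $G_{\lambda_\pm}(\cdot\,;\rt)$ by $H_\pm$ changes each quantity in Definition~\ref{def:trap} by $O^*(n^{-1/6})=o(1)$. Thus
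\begin{equation}\label{eq:persist}
\pm\nabla^2H_\pm\preceq-\tfrac D2I\ \text{ on }\|v\|\le\rho,\qquad\|\nabla H_\pm(0)\|\le\tfrac{D\rho}4,\qquad H_+(0)-H_-(0)\ge\tfrac D2 .
\end{equation}
The last inequality is incompatible with Eq.(\ref{eq:zero}), so $a_k\ne0$.

Let $\pm=\sign a_k$, and let $v$ be the local coordinate of $w_k$. The first order condition on the ball gives
\[
0\le\pm\langle\nabla H_\pm(v),v\rangle\le\tfrac{D\rho}4\|v\|-\tfrac D2\|v\|^2,
\]
so $\|v\|\le\rho/2$. Hence $\theta$ is interior to $\Theta$, and it is a local minimum of $\Ls$ on $\R^p$.

By Eq.(\ref{eq:event}) and Eq.(\ref{eq:l2}), we have $2\Ls(\theta)=n-m+O^*(\sqrt n)$ and $|a_k|\le1$. Also $\|w_k\|\le3R\le n$.

\paragraph{Step 5. The Hessian is positive definite.}
We first bound $|a_k|$ from below. Since $r\perp\sigma(Xw_k)$, setting $a_k$ to zero raises the loss by at most $na_k^2/2$. It changes each residual by at most $|a_k|=O^*(n^{-1/2})$, so afterwards $H_+(0)-H_-(0)\ge D/4$. Then $H_+(0)\ge D/8$ or $H_-(0)\le-D/8$. Placing the neuron at the center of the corresponding set $U_k^\pm$, with the best output weight, lowers the loss by at least $(D/8)^2/(2n)$ and stays in $\Theta$. By minimality of $\theta$,
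\[
|a_k|\ge D/(8n)\ge1/n .
\]

Let $\varphi(w)=\langle r,\sigma(Xw)\rangle$. By Step 4, $\nabla\varphi(w_k)=0$ for all $k$. So the second derivative of $\Ls$ in the direction $(\alpha,\omega)=(\alpha_k,\omega_k)_{k\le m}$ is
\[
Q=\Big\|\hat\Phi\alpha+\sum_ka_k\,\sigma'(Xw_k)\odot X\omega_k\Big\|^2-\sum_ka_k\,\omega_k^T\nabla^2\varphi(w_k)\,\omega_k ,
\]
where $\odot$ is the entrywise product. The local coordinate maps have Lipschitz constant at most $n$. By Eq.(\ref{eq:persist}), the last sum therefore contributes at least $n^{-3}\|\omega\|^2$ to $Q$.

In the first term, $\|\hat\Phi\alpha\|\ge\|\alpha\|$, and the sum has norm at most $\|a\|\|X\|\|\omega\|\le n\|\omega\|$. It follows that $\|\omega\|\le n^{3/2}\sqrt Q$ and $\|\alpha\|\le\sqrt Q+n\|\omega\|$. Hence $\|\alpha\|^2+\|\omega\|^2\le n^6Q$, and $\theta$ satisfies Eq.(\ref{eq:main}).

\paragraph{Step 6. Counting.}
Let $\mathcal C$ be the set of critical points that satisfy Eq.(\ref{eq:main}). It depends only on the data. The construction succeeds with probability $1-o(1)$ over the data, the pool and $g$. So, with probability $1-o(1)$ over the data, it succeeds with conditional probability at least $1/2$.

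On success it produces $\theta\in\mathcal C$ and $m$ distinct members of the pool, the $k$th of which lies within distance $3t$ of the line $\R w_k$. A member of the pool lies that close to a fixed line with probability at most $(Ct/R)^{d-1}\le n^{-0.9(d-1)}$. A union bound gives
\[
\tfrac12\le|\mathcal C|\,\big(Nn^{-0.9(d-1)}\big)^m .
\]
We have $N\le n^2$, and an equivalence class has at most $2^mm!\le n^{2m}$ elements. So $\mathcal C$ meets at least $\frac12n^{m(0.9d-5)}\ge n^{p/2}$ classes. \qed

\section{Concluding remarks}

For two-layer $\tanh$ networks on random data, in the range of dimensions considered here, exact solutions appear at width of order $n/d$, while strict spurious minima disappear only at width $(1+o(1))n$. We close with three comments.

\paragraph{Local convexity.}
The essential non-convexity of~\cite{LZB} concerns global minimizers, where the Hessian of the loss has rank at most $n$. At positive loss, the residual term of the Hessian can supply the missing curvature. In Step 5 it does so in all $md$ hidden directions, although the residual has only $n$ coordinates. This is possible because being a trap is an open condition on the residual, so one residual can serve many neurons at once.

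\paragraph{The size of the weights.}
Our minima have hidden weights of norm about $n/d^{10}$. The theorem leaves room for a benign landscape at $p\gg n$ under a suitable bound on the weights, or under sufficient weight decay. It would be useful to know the smallest norm at which spurious minima appear.

\paragraph{Other architectures.}
The construction uses two properties of $\tanh$: it approaches $\pm1$ exponentially fast, with exponentially decaying derivatives, and the eleven functions in Appendix~\ref{app:templates} are linearly independent. For ReLU the gradient of a neuron depends on about half of the samples, and our search near a prescribed anchor does not apply. Whether the same threshold holds for ReLU, for deep networks, or for $d$ comparable to $n$ remains open.

\begin{thebibliography}{99}\small
\bibitem{AT} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
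\bibitem{AHW} P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.
\bibitem{Baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity} 4, 1988.
\bibitem{BAM} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022. arXiv:2205.10217.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 2015.
\bibitem{DLS} T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Math. Oper. Res.} 47, 2022.
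\bibitem{Geiger} M. Geiger, S. Spigler, S. d'Ascoli, L. Sagun, M. Baity-Jesi, G. Biroli and M. Wyart. Jamming transition as a paradigm to understand the loss landscape of deep neural networks. \emph{Phys. Rev. E} 100, 2019.
\bibitem{HLS} J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran and G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. \emph{TMLR}, 2024.
\bibitem{LDS} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{LZB} C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.} 59, 2022. arXiv:2003.00307.
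\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. MSML, 2020.
\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.} 50, 2022.
\bibitem{SS18} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
\bibitem{SSG} A. Sharifnassab, S. Salehkaleybar and S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. ICLR, 2020.
\bibitem{SJL} M. Soltanolkotabi, A. Javanmard and J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{SC} D. Soudry and Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
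\bibitem{SpSr} D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190, 2012.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{TGHSS} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem{VBB} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR} 20, 2019.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YC} X.-H. Yu and G.-A. Chen. On the local minima free condition of backpropagation learning. \emph{IEEE Trans. Neural Netw.} 6, 1995.
\bibitem{YSJ} C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. ICLR, 2019.
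\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:inputs} and~\ref{lem:anchors}}\label{app:anchors}

\begin{proof}[Proof of Lemma~\ref{lem:inputs}]
The bounds on norms and cosines follow from Gaussian tails and a union bound.

Intersections of at most four half-spaces have VC dimension $O(d)$. So, with probability $1-o(1)$, every such set $A$ contains at most $2n\P(A)+Cd\log n$ samples. The density of $w\cdot x$ is at most $C/R$, and $n/R=M$. This gives Eq.(\ref{eq:slab}). Conditionally on $w\cdot x$, the variable $b\cdot x$ is Gaussian with standard deviation $\dist(b,\R w)$. This gives Eq.(\ref{eq:two}).

For $\|x\|\le\sqrt{2d}$ we can write
\[
\exp(-|w\cdot x|)=\int_0^\infty e^{-s}\mathbf 1\{|w\cdot x|\le s\}\,ds,\qquad|e\cdot x|^6=\int_0^{\sqrt{2d}}6s^5\,\mathbf 1\{|e\cdot x|>s\}\,ds .
\]
So the summand in Eq.(\ref{eq:moment}) is a mixture of indicators of sets in the class, with total weight at most $Cd^3$. The sum is therefore at most
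\[
2n\,\E\big[\exp(-|w\cdot x|)(1+|e\cdot x|^6)\big]+Cd^4\log n\le CM. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Each claim below holds with probability $1-o(1)$ over the pool.

\emph{Overlaps.} The bounds on $\|u_k\|$ follow from Gaussian concentration, and the bound on $|S_k|$ from Eq.(\ref{eq:slab}). The variables $u_k\cdot x_i$ have standard deviations of order $R$ and correlations at most $\delta_0$. So $\P(i\in S_k)=O^*(1/n)$, and $\P(i,j\in S_k)=O^*(1/n^2)$ for $i\ne j$.

By the scalar Chernoff bound, each sample lies in $O^*(1)$ sets. This proves (a) for the whole pool. A given pair of samples lies in three sets with probability $O^*(n^{-3})$. So every pair lies in at most two sets.

\emph{A well-conditioned subset.} Let $s_k=\sign(Xu_k)$, and let $\Gamma$ be the matrix of cosines of the inputs. Then
\[
\E s_ks_k^T=\tfrac2\pi\arcsin\Gamma=\sum_{j\text{ odd}}\beta_j\Gamma^{\odot j},\qquad\beta_j\ge cj^{-3/2},
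\]
where $\arcsin$ acts entrywise. Each Hadamard power $\Gamma^{\odot j}$ is positive semi-definite. For the least odd $j$ with $n2^{-j}\le1/2$, diagonal dominance gives $\Gamma^{\odot j}\succeq I/2$. Hence $\E s_ks_k^T\succeq c(\log n)^{-3/2}I$.

Since $\|s_k\|^2=n$, the matrix Chernoff bound gives
\[
A:=\sum_{k\le N}s_ks_k^T\succeq cN(\log n)^{-3/2}I .
\]
Apply restricted invertibility to $v_k=A^{-1/2}s_k$ with $\delta^2=1-\varepsilon/2$. We obtain a set $I_0$ of $\lfloor(1-\varepsilon/2)n\rfloor$ indices with
\[
\Big\|\sum_{k\in I_0}\alpha_ks_k\Big\|^2\ge cn(\log n)^{-3/2}\|\alpha\|^2\ge\frac nd\|\alpha\|^2 .
\]
Let $\Pi$ project onto the orthogonal complement of $\{s_k:k\in I_0\}$. Then (b) holds for every subset of $I_0$. It remains to show that (c) fails for at most $\varepsilon n/4$ members of the pool.

\emph{Off-diagonal entries.} Since each pair lies in at most two sets,
\[
\sum_{k\le N}\ \sum_{i,j\in S_k,\,i\ne j}\Pi_{ij}^2\le2\|\Pi\|_F^2\le2n .
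\]
So the inner sum exceeds $16/\varepsilon$ for at most $\varepsilon n/8$ indices.

\emph{Diagonal entries.} The vector $\pi=(\Pi_{ii})_{i\le n}$ depends on the pool, so we use a bound that is uniform in $\pi$. Let $\iota_k\in\{0,1\}^n$ be the indicator of $S_k^0$, and let $\bar\iota=\E\iota_k$. The entries of $\bar\iota$ are of order $t/R=Mt/n$. Expanding the bivariate Gaussian density at the origin gives, for $i\ne j$,
\[
\E\,\iota_{ki}\iota_{kj}=\bar\iota_i\bar\iota_j\big(1+O(\delta_0^2+t^2/R^2)\big).
\]
Bounding the norm by the largest absolute row sum, we get $\|\operatorname{Cov}(\iota_k)\|\le C(Mt)^2\delta_0^2/n$.

When $0.9R\le\|u_k\|\le1.1R$, Eq.(\ref{eq:slab}) gives $\|\iota_k-\bar\iota\|^2\le CMt$. Apply the matrix Chernoff bound, with each term multiplied by the indicator of this event. It gives
\[
\Big\|\sum_{k\le N}(\iota_k-\bar\iota)(\iota_k-\bar\iota)^T\Big\|\le C(Mt)^2\,\frac{\log^4n}d+CMt\log n=o\big((Mt)^2\big).
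\]
Since $\|\pi\|^2\le n$, it follows that $\sum_k\langle\pi,\iota_k-\bar\iota\rangle^2=o(n(Mt)^2)$. Since $\sum_i\pi_i\ge\varepsilon n/2$, we also have $\langle\pi,\bar\iota\rangle\ge cMt$. So $\langle\pi,\iota_k\rangle\ge cMt/2$ for all but $o(n)$ indices.

At least $(1-\varepsilon)n$ indices of $I_0$ therefore satisfy (c), and we keep $m$ of them.
\end{proof}

\section{Proof of Lemma~\ref{lem:templates}}\label{app:templates}

Fix $k$, and write $S=S_k$ and $\pi_i=\Pi_{ii}\in[0,1]$. Vectors indexed by $S$ are extended by zero.

\paragraph{Test vectors and part (c).}
Let $\|w-u_k\|\le2t$. The seminorm $\|r\|_w$ is the supremum of $|\langle r,\psi\rangle|$ over the vectors
\begin{gather*}
\psi^{(0)}=\big(\sigma(z_i)-\sigma(2z_i)\big)_{i\in S},\qquad\psi^{(1)}_{\lambda,e}=\big(\sigma'(\lambda z_i)\,e\cdot\xt_i\big)_{i\in S},\\
\psi^{(2)}_{\lambda,v,e}=\big(\sigma''(\lambda z_i+v\cdot\xt_i)\,(e\cdot\xt_i)^2\big)_{i\in S},
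\end{gather*}
with $\lambda\in\{1,2\}$, $\|e\|\le1$ and $\|v\|\le1/4$. We claim that
\begin{equation}\label{eq:tests}
\text{these vectors have norm at most $C\sqrt M$ and are $C\sqrt M$-Lipschitz in $(v,e)$.}
\end{equation}
To see this, put $z_i'=w_\lambda(v)\cdot x_i=(\lambda+v\cdot\hat w)z_i+v^\perp\cdot x_i$. Then
\[
|e\cdot\xt_i|\le|e^\perp\cdot x_i|+2|z_i'|+2|v^\perp\cdot x_i| .
\]
The functions $\sigma(z)-\sigma(2z)$, $\sigma'(z)$, $\sigma''(z)$ and $\sigma'''(z)$ are $O(\exp(-2|z|))$. Consider a test vector, or its derivative along a unit direction in $(v,e)$. Its squared $i$th entry is at most a constant times a sum of boundedly many terms $\exp(-|z_i'|)(1+|e'\cdot x_i|^6)$, where $\|e'\|\le1$ and $e'$ does not depend on $i$. So Eq.(\ref{eq:moment}), applied to $w_\lambda(v)$, proves the claim.

The pair $(v,e)$ ranges over a bounded subset of $\R^{2d}$. By Eq.(\ref{eq:tests}) and Dudley's bound, $\E\|\zeta\|_w\le C\sqrt{Md}$. Gaussian concentration now gives (c).

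\paragraph{A one-dimensional profile.}
The eleven functions
\[
\sigma(z)-\sigma(2z),\qquad\sigma'(\lambda z),\quad z\sigma'(\lambda z),\quad\sigma''(\lambda z),\quad z\sigma''(\lambda z),\quad z^2\sigma''(\lambda z)\qquad(\lambda=1,2)
\]
are linearly independent on $[-1,1]$. Indeed, a linear relation extends to an identity of meromorphic functions. The poles of $\tanh z$ and of $\tanh 2z$ are simple and form two disjoint infinite sets. The poles of order three force the polynomial coefficient of each $\sigma''(\lambda z)$ to vanish at infinitely many points, and hence identically. The poles of order two then remove the coefficients of $\sigma'(\lambda z)$, and the simple poles remove the last coefficient.

We can therefore prescribe the eleven inner products. Let $\chi$ be a bounded function supported on $[-1,1]$ such that, for $\lambda=1,2$,
\begin{gather*}
\int\chi(z)\sigma'(\lambda z)\,dz=\int\chi(z)\,z\sigma'(\lambda z)\,dz=\int\chi(z)\,z\sigma''(\lambda z)\,dz=0,\\
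\int\chi(z)\sigma''(\lambda z)\,dz=\int\chi(z)\,z^2\sigma''(\lambda z)\,dz=2(-1)^\lambda,\qquad\int\chi(z)\big(\sigma(z)-\sigma(2z)\big)\,dz=2 .
\end{gather*}
From each integrand subtract its average over $[-1,1]$ times $\mathbf 1_{[-1,1]}$. This gives a set $\mathcal G$ of eleven bounded functions, supported on $[-1,1]$, with integral zero.

\paragraph{Good candidates.}
Let $T_w=\{i\in S:|z_i|\le1\}$. Call $w$ \emph{good} if $\|w-u_k\|\le2t$ and
\begin{align}
\sum_{i\in T_w}\pi_i&\ge cM,\label{eq:g1}\\
\Big|\sum_{i\in S}\pi_i\,f(z_i)\,q(x_i)\Big|&\le M/d^2\quad\text{for all $f\in\mathcal G$ and all monomials $q$ of degree at most $2$},\label{eq:g2}\\
\sum_{i\in T_w}\ \sum_{j\in S,\,j\ne i}\Pi_{ij}^2&\le1/d .\label{eq:g3}
\end{align}
We show that $w\sim\mathcal N(u_k,t^2I_d/d)$ is good with probability bounded below by a positive constant. The condition $\|w-u_k\|\le2t$ fails with probability at most $e^{-cd}$.

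The variables $z_i$ are Gaussian, with means $u_k\cdot x_i$, standard deviations of order $t$ and correlations at most $1/2$. So $\P(i\in T_w)\le C/t$ for all $i\in S$, and $\P(i\in T_w)\ge c/t$ for $i\in S_k^0$.

By Lemma~\ref{lem:anchors}(c), the left side of Eq.(\ref{eq:g3}) has mean at most $C/t$. So Eq.(\ref{eq:g3}) holds with probability $1-o(1)$.

By the same lemma, the left side of Eq.(\ref{eq:g1}) has mean at least $cM$. It is at most $CM$ when $\|w-u_k\|\le2t$, by Eq.(\ref{eq:slab}), and it is always $O^*(1)$. So Eq.(\ref{eq:g1}) holds, with a smaller $c$, with probability bounded below.

For Eq.(\ref{eq:g2}), note first that $\E f(z_i)^2\le C/t$. For $i\ne j$ let $\phi$ be the joint density of $(z_i,z_j)$. Its mixed second derivative is at most $C/t^4$. Since $\int f=0$,
\[
|\E f(z_i)f(z_j)|=\Big|\iint f(s)f(s')\big(\phi(s,s')-\phi(s,0)-\phi(0,s')+\phi(0,0)\big)\,ds\,ds'\Big|\le C/t^4 .
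\]
Also $|q(x_i)|\le2d$ and $|S|\le CMtd$. So the sum in Eq.(\ref{eq:g2}) has second moment at most
\[
Cd^2\big(|S|/t+|S|^2/t^4\big)\le CM^2d^{-7}.
\]
By Markov's inequality and a union bound over the $O(d^2)$ pairs $(f,q)$, Eq.(\ref{eq:g2}) fails with probability $O(1/d)$.

\paragraph{Part (b).}
Let $w$ be good, and put $\chi_w=(\chi(z_i))_{i\in S}$. This vector is supported on $T_w$ and has norm at most $C\sqrt M$. By Eq.(\ref{eq:g3}), every $\psi$ supported on $S$ with $\|\psi\|\le C\sqrt M$ satisfies
\begin{equation}\label{eq:diag}
\langle\Pi\chi_w,\psi\rangle=\sum_{i\in T_w}\pi_i\,\chi(z_i)\,\psi_i+O(M/\sqrt d).
\end{equation}
Let $e$ be a unit vector. Substitute $e\cdot\xt_i=e^\perp\cdot x_i+(e\cdot\hat w)z_i$ into the test vectors and expand in monomials of $x_i$. The coefficients have total absolute value $O(d)$. So Eq.(\ref{eq:g2}) and the choice of $\chi$ give
\begin{align*}
\langle\Pi\chi_w,\psi^{(0)}\rangle&=\sum_{i\in T_w}\pi_i+o(M),\qquad\qquad\langle\Pi\chi_w,\psi^{(1)}_{\lambda,e}\rangle=o(M),\\
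\langle\Pi\chi_w,\psi^{(2)}_{\lambda,0,e}\rangle&=(-1)^\lambda\sum_{i\in T_w}\pi_i\big((e^\perp\cdot x_i)^2+(e\cdot\hat w)^2\big)+o(M).
\end{align*}
If $e^\perp\ne0$, Eq.(\ref{eq:two}) shows that at most $CM\tau+Cd\log n$ samples of $T_w$ have $|e^\perp\cdot x_i|\le\tau\|e^\perp\|$. Taking $\tau$ to be a small constant and using Eq.(\ref{eq:g1}), we see that the last sum is at least $cM$.

By Eq.(\ref{eq:tests}), replacing $v=0$ by any $v$ with $\|v\|\le\rho$ changes the last inner product by at most $CM\rho$. Choose $\rho$ small enough that the lower bound $cM/2$ survives.

Finally, the estimate for $\psi^{(0)}$ and the Cauchy--Schwarz inequality give $c\sqrt M\le\|\Pi\chi_w\|\le C\sqrt M$. So $h_w=\Pi\chi_w/\|\Pi\chi_w\|$ satisfies (b).

\paragraph{Part (a).}
A point drawn from $\mathcal N(u_k,t^2I_d/d)$ lies within distance $d$ of a fixed line with probability at most $(Cd/t)^{d-1}=o(1/J)$. Good points have probability bounded below. So we can choose $J$ good points one after another, each at distance at least $d$ from the lines spanned by the earlier ones.

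For two of them, Eq.(\ref{eq:two}) gives $|T_w\cap T_{w'}|\le CM/d+Cd\log n=o(M)$. By Eq.(\ref{eq:diag}) with $\psi=\chi_{w'}$,
\[
|\langle\Pi\chi_w,\Pi\chi_{w'}\rangle|\le C|T_w\cap T_{w'}|+O(M/\sqrt d)=o(M),
\]
which proves (a). \qed

\end{document}
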